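\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{{\rm A}}
\newcommand{\B}{{\rm B}}
\newcommand{\OO}{{\rm O}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cW}{{\cal W}}

\title{Six Is the Maximal High Friction Order of Forward Splitting Methods for Molecular Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BAOAB splitting of Langevin dynamics is a second order method whose configurational averages become fourth order accurate at high friction. We determine how far this superconvergence can be taken by forward splittings, meaning compositions of any number of drifts, kicks and Ornstein-Uhlenbeck steps with fixed nonnegative coefficients. For smooth periodic potentials with at least four degrees of freedom, the maximal configurational order in the high friction limit is exactly six. The bound persists if each sample is postprocessed by a further splitting with coefficients of either sign. Order six is attained, in every dimension, with four force evaluations per step, or with two if a postprocessor is used. The limits of these schemes are third order samplers for Brownian dynamics. The proof of the barrier identifies a combination of eighth order error coefficients that cannot decrease between two refreshments of the momentum.
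\end{abstract}

\par\noindent{\bf keywords:} Langevin dynamics; Brownian dynamics; splitting methods; invariant measure; order barrier.

\section{Introduction}

Consider a smooth potential $U$ on the periodic box $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$, with unit masses and $k_BT=1$. Averages with respect to the density $\rho(x)=Z^{-1}e^{-U(x)}$ are commonly computed by discretizing Langevin dynamics,
\begin{equation}\label{lang}
{\rm d}x=p\dd t,\qquad {\rm d}p=-\nabla U(x)\dd t-\gamma p\dd t+\sqrt{2\gamma}\dd W .
\end{equation}
Leimkuhler and Matthews \cite{LM} studied compositions of three exactly solvable parts of Eq.~\ref{lang}: the drift A, the kick B and the Ornstein-Uhlenbeck step O. They found that the configurational error of BAOAB improves from $O(\delta t^2)$ to $O(\delta t^4)$ as $\gamma\to\infty$. In that limit the method becomes a scheme for Brownian dynamics with coloured noise, of second order in $h=\delta t^2/2$.

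This fourth order accuracy is obtained with all substeps running forward in time. For the approximation of trajectories, general splitting methods with nonnegative coefficients have order at most two, by the theorem of Sheng and Suzuki \cite{Sheng,Suzuki}, and postprocessing does not help \cite{BC}. BAOAB shows that this barrier does not govern sampling at high friction. Is there another barrier in its place, or can longer forward compositions reach any order?

We show that there is a barrier, and that it lies at order six. One of the methods attaining it has the Brownian limit
\begin{equation}\label{two}
\begin{aligned}
x_{2n+1}&=x_{2n}-h\nabla U(x_{2n})+\sqrt{2h}\,R_{2n},\\
x_{2n+2}&=x_{2n+1}-\lambda h\nabla U(x_{2n+1})+\sqrt h\,(c_1R_{2n}+c_2R_{2n+1}).
\end{aligned}
\end{equation}
Here the $R_n$ are independent standard normal vectors, $\lambda\approx1.324$ solves $\lambda^4+6\lambda^2-8\lambda-3=0$, $c_1=(\lambda+\lambda^{-1})/\sqrt8$ and $c_2^2=\lambda-\lambda^{-1}-c_1^2$. With $\theta=\sqrt{\lambda/(1+\lambda)}$, the points
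\begin{equation}\label{post}
\bar x_n=x_{2n}-\theta h\nabla U(x_{2n})+\sqrt{2\theta h}\,R_{2n}
\end{equation}
have stationary averages with error $O(h^3)$.

The expansions of \cite{LM} were justified in \cite{LMS}, which treats first and second order splittings, and the limit of BAOAB was analysed in \cite{LMT} and interpreted as a postprocessed method in \cite{Vil}. Higher sampling orders are available by combining O with high order Hamiltonian integrators \cite{BO,AVZ2,CK}, whose splitting versions take backward substeps. General order conditions for the invariant measure of Brownian dynamics appear in \cite{AVZ1,LV}. To our knowledge, neither a forward Langevin splitting of high friction order above four nor an upper bound on that order has been given before.

Three ingredients of our argument come from earlier work. The passage between local expansions and stationary averages uses Poisson equations, as in \cite{TT,MST}. Our graphs are a variant of the exotic aromatic forests of \cite{LV}. The observation that positive weights force accurate internal stages is familiar for Runge-Kutta methods \cite{Kr}. Here that observation only reduces the problem to sequences of Verlet steps of arbitrary lengths, and the main work is an inequality for all such sequences.

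Section 2 defines the methods and states the results. Section 3 derives the order conditions. The barrier is proved in Section 4, apart from the inequality, which is in the Appendix. Section 5 constructs the sixth order methods.

\section{Background}

\subsection{Splitting methods}
The three substeps are
\begin{gather*}
\A(a):\ x\leftarrow x+a\,\delta t\,p,\qquad \B(b):\ p\leftarrow p-b\,\delta t\,\nabla U(x),\\
\OO(o):\ p\leftarrow e^{-o\gamma\delta t}p+\sqrt{1-e^{-2o\gamma\delta t}}\,R,
\end{gather*}
where $a,b$ are real, $o>0$, and $R$ is a fresh standard normal vector. A \emph{word} is a finite sequence of substeps, applied from left to right, whose coefficients do not depend on $U$, $\delta t$ or $\gamma$. A \emph{splitting} is a word in which the coefficients of each of the three kinds sum to one. It is \emph{forward} if all its $a$ and $b$ are nonnegative.

Iterating a splitting gives a Markov chain. A sample is obtained by applying a second word, the \emph{postprocessor}, to a copy of the state and reading off the position. The postprocessor may be empty, and it need not be forward. For a smooth function $\phi$, let ${\rm Err}(\phi)$ be the mean of $\phi$ at the sample, under an invariant law of the chain, minus $\int\phi\rho$. Invariant laws exist because the force is bounded and O contracts the momentum. Our results hold for any choice of them.

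By \emph{high friction} we mean any choice of $\gamma=\gamma(\delta t)\in(0,\infty]$ with
\begin{equation}\label{high}
\gamma\,\delta t/|\log\delta t|\to\infty\qquad\text{as }\delta t\to0 .
\end{equation}
This includes $\gamma=\infty$, for which each O is the refreshment $p\leftarrow R$.

\begin{theorem}\label{barrier}
Let $N\ge4$. For every forward splitting and every postprocessor, at high friction, there are a trigonometric polynomial $U$ and a smooth $\phi$ such that
\[
\limsup_{\delta t\to0}\ \delta t^{-6}\,|{\rm Err}(\phi)|>0 .
\]
\end{theorem}

\begin{theorem}\label{attained}
There is a forward splitting with four kicks such that, at high friction and without postprocessing, ${\rm Err}(\phi)=O(\delta t^6)$ for every $N$ and all smooth $U$ and $\phi$ on $\mathbb T^N$. The same holds for a forward splitting with two kicks and a postprocessor that needs no additional force evaluation.
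\end{theorem}

\subsection{Reduction to flights}
Regard the splitting as a cyclic word. A \emph{flight} is the part between two consecutive O substeps. Let $\nu$ be the stationary law of the position at the last O of the word. We define two Markov operators on functions of position, both with $\gamma=\infty$. The operator $\cP$ runs from this O through one whole cycle, and $\cW$ runs from this O to the sample.

Under Eq.~\ref{high}, each $e^{-o\gamma\delta t}$ is smaller than every power of $\delta t$. The stationary mean of $|p|$ is bounded, and the drifts and kicks are uniformly Lipschitz. Using the same Gaussians at finite and infinite friction therefore gives, for every $n$,
\begin{equation}\label{stat}
\nu(\cP\phi-\phi)=O(\delta t^n),\qquad {\rm Err}(\phi)=\nu(\cW\phi)-\int\phi\rho+O(\delta t^n).
\end{equation}
From now on every O is a refreshment.

Taylor's formula gives asymptotic expansions, valid in every $C^k$ norm,
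\[
\cP\phi\sim\phi+\sum_{j\ge1}\delta t^{2j}P_j\phi,\qquad \cW\phi\sim\phi+\sum_{j\ge1}\delta t^{2j}W_j\phi,
\]
with differential operators $P_j,W_j$. Odd powers are absent by the symmetry $(\delta t,p)\to(-\delta t,-p)$. If the $j$th kick has coefficient $b_j$ and is followed by a total drift $r_j$ within its flight, we call $w_j=b_jr_j$ its \emph{weight}. Writing $\ell$ for the total drift of a flight, we have
\begin{equation}\label{P1}
P_1=\tfrac12\sum_{\rm flights}\ell^2\,\Delta-\sum_jw_j\,\nabla U\cdot\nabla .
\end{equation}
Without changing $\cP$, we may delete zero drifts, merge adjacent kicks and delete kicks of weight zero. For a forward splitting, all remaining weights are then positive.

\section{Graph Expansion of the Invariant Measure}

We introduce variables $\xi$ and $\eta$ dual to $x$ and $p$. A \emph{graph} is a product of derivatives of $U$ and components of $\xi,\eta$, with all indices summed in pairs, such as $\xi_iU_{ik}U_{kj}\eta_j$. Each factor $U$ is a vertex, all factors $\xi,\eta$ together form one further vertex, the root, and each pair of indices is an edge. Edges at the root are \emph{legs}. We allow only connected graphs without loops, so that factors such as $U_{ii}$ or $\xi\cdot\eta$ never occur. A \emph{series} $S(x,\xi,\eta)$ is $1$ plus a formal linear combination of graphs.

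A series and a number $E$ define a functional $\mu_{E,S}$ on phase space by
\begin{equation}\label{mu}
\mu_{E,S}\big(e^{\xi\cdot x+\eta\cdot p}\big)=e^{|\eta|^2/2-E\xi\cdot\eta}\int\rho(x)\,e^{\xi\cdot x}S(x,\xi,\eta)\dd x,\qquad \xi\in i\mathbb Z^N .
\end{equation}
Powers of $\delta t$ are suppressed: $a$, $b$ and $E$ carry one power each, and a graph with $n$ edges, $j$ of them $\eta$-legs, carries $\delta t^{2n-j}$. At each order in $\delta t$, the functional applies a differential operator to the test function and integrates against the phase space Gibbs density. All shifts of arguments below stand for Taylor series.

\subsection{Action of the substeps}
Let $T_sS=e^{U(x)-U(x+s\xi)}S(x+s\xi,\xi,\eta)$. These maps satisfy $T_sT_{s'}=T_{s+s'}$ and commute with the substitutions $\eta\to\eta+a\xi$ and $\eta\to0$.

\begin{lemma}\label{rules}
The substeps carry $\mu_{E,S}$ to $\mu_{E^+,S^+}$, where
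\begin{align*}
\OO:&\quad E^+=0,&&S^+=S(x,\xi,0);\\
\A(a):&\quad E^+=E-a,&&S^+=T_s\big[S(x,\xi,\eta+a\xi)\big],\qquad s=Ea-a^2/2;\\
\B(b):&\quad E^+=E+b,&&S^+=e^{U(x)-U(x-b\eta)}\Big[S(x-b\eta,\xi+\nabla_y,\eta)\,e^{-b\eta\cdot\nabla U(y)}\Big]_{y=x-E^+\eta}.
\end{align*}
\end{lemma}

\begin{proof}
The first rule is immediate. Repeated integration by parts gives $e^{\xi\cdot v}\int e^{\xi\cdot x}g(x)\dd x=\int e^{\xi\cdot x}g(x-v)\dd x$. A drift replaces $\eta$ by $\eta+a\xi$ in Eq.~\ref{mu}, which turns the prefactor into $e^{|\eta|^2/2-(E-a)\xi\cdot\eta}e^{-s|\xi|^2}$. Take $v=-s\xi$. A kick multiplies the test function by $e^{-b\eta\cdot\nabla U}$, so $\xi$ becomes $\xi+\nabla_y$ in both $S$ and $e^{-E\xi\cdot\eta}$, with $\nabla_y$ acting on the new factor. Write $e^{-E\xi\cdot\eta}=e^{-E^+\xi\cdot\eta}e^{b\xi\cdot\eta}$ and take $v=b\eta$.
\end{proof}

These rules create no loops, preserve connectedness and never remove edges. On series independent of $\eta$, a word followed by O acts as the identity plus terms with more edges. In particular, there is a unique such series that $\cW$ carries to $1$. We call it the \emph{initial series}.

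\subsection{Order conditions}

\begin{lemma}\label{indep}
Let $N\ge4$, and let $\sum c_\Gamma\Gamma(x,\xi)$ be a combination of distinct graphs with at most four edges. If $\int\rho\,e^{\xi\cdot x}\sum c_\Gamma\Gamma\dd x=0$ for all trigonometric polynomials $U$ and all $\xi\in i\mathbb Z^N$, then every $c_\Gamma$ is zero.
\end{lemma}

\begin{proof}
Otherwise let $n\le4$ be the least number of factors $U$ in a graph with $c_\Gamma\ne0$. Take the part of degree $n$ in $U$, polarize it, and insert $e^{ik_1\cdot x},\dots,e^{ik_n\cdot x}$ for the $n$ factors, with $\xi=ik_0$ and $k_0=-k_1-\dots-k_n$. Each labelling of a graph gives the monomial $\prod(-k_v\cdot k_w)$, taken over its edges. The resulting polynomial identity holds for integer vectors, hence for real ones. As $n\le N$, the Gram matrices of $k_1,\dots,k_n$ fill an open set. The products $k_v\cdot k_w$ with $0\le v<w\le n$ are an invertible linear function of that matrix, so they are independent variables. Distinct graphs give distinct monomials, which is a contradiction.
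\end{proof}

We say that the method is \emph{periodic to $k$ edges} if one cycle returns the initial series to itself, up to graphs with more than $k$ edges.

\begin{lemma}\label{cond}
{\rm(a)} Let $N\ge4$ and $k\le4$. If ${\rm Err}(\phi)=o(\delta t^{2k-2})$ for all trigonometric polynomials $U$ and smooth $\phi$, then the method is periodic to $k$ edges.

{\rm(b)} If the method is periodic to $k\ge1$ edges, then ${\rm Err}(\phi)=O(\delta t^{2k})$ for every $N$ and all smooth $U$ and $\phi$.
\end{lemma}

\begin{proof}
Let $\mu$ be the position marginal of $\mu_{0,S}$, where $S$ is the initial series truncated at $k$ edges, and put $\epsilon=\nu-\mu$. By Eq.~\ref{stat},
\begin{equation}\label{err}
{\rm Err}(\phi)=\epsilon(\phi)+\sum_{j=1}^{k-1}\delta t^{2j}\epsilon(W_j\phi)+O(\delta t^{2k}).
\end{equation}

(a) Starting from $\epsilon(\phi)=O(1)$, repeated use of Eq.~\ref{err} gives $\epsilon(\phi)=o(\delta t^{2k-2})$ for every smooth $\phi$. Hence
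\[
\mu(\cP\phi-\phi)=-\sum_{j=1}^k\delta t^{2j}\epsilon(P_j\phi)+O(\delta t^{2k+2})=o(\delta t^{2k}).
\]
Apply Lemma \ref{indep} to each coefficient of the left side up to $\delta t^{2k}$.

(b) Over a cycle, the coefficient of $-\xi\cdot\nabla U$ changes by the sum of the numbers $s$ in Lemma \ref{rules}, which is $\sum w_j-\frac12\sum\ell^2$. This vanishes, so by Eq.~\ref{P1} the operator $P_1$ is a positive multiple of $\Delta-\nabla U\cdot\nabla$. Every smooth function is therefore a constant plus $P_1g$ with $g$ smooth. Solving $k$ such equations in turn gives constants $C_j$ and smooth $g_j$ with
\[
\phi=\sum_{j=0}^{k-1}\delta t^{2j}\big(C_j+\delta t^{-2}(\cP g_j-g_j)\big)+O(\delta t^{2k}).
\]
Both $\nu(\phi)$ and $\mu(\phi)$ thus equal $\sum\delta t^{2j}C_j+O(\delta t^{2k})$. Now use Eq.~\ref{err}.
\end{proof}

\subsection{Calculation of the coefficients}
We shall follow the coefficients of the ten tensors below, whose free indices are to be contracted with $\xi$ or $\eta$.
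\[
\begin{array}{l|lll}
\text{2 edges}&F:\ U_{ij}\\[2pt]
\text{3 edges}&G_1:\ U_{ijk}&G_2:\ U_{ik}U_{kj}&G_3:\ U_{ikl}U_{kl}\\[2pt]
\text{4 edges}&H_1:\ U_{ikl}U_{jkl}&H_2:\ U_{ijkl}U_{kl}&H_3:\ U_{ik}U_{kl}U_{lj}\\[2pt]
&H_4:\ U_{iklm}U_{klm}&H_5:\ U_{ikl}U_{km}U_{ml}&H_6:\ U_{ik}U_{klm}U_{lm}
\end{array}
\]
Each name denotes a polynomial in a variable $r$, in which $r^j$ records the graph with $j$ $\eta$-legs. For example, $F=F_0+F_1r+F_2r^2$ stands for $U_{ij}(F_0\xi_i\xi_j+F_1\xi_i\eta_j+F_2\eta_i\eta_j)$. The substitution $\eta\to\eta+a\xi$ replaces $r$ by $r+a$, and a refreshment replaces each polynomial by its value at $0$.

Call a series \emph{reduced} if its only graphs with at most three edges are those recorded by $F,G_1,G_2,G_3$.

\begin{lemma}\label{kick}
A kick $\B(b)$ takes a reduced series to a reduced series. With $e=E^+$ and $D=2be-b^2$, the increments are
\begin{align*}
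\Delta F&=\tfrac12Dr^2,& \Delta G_1&=\tfrac16(b^3-3be^2)r^3-brF,\\
\Delta G_2&=-br(2F_0+F_1r),& \Delta G_3&=-brF_0,
\end{align*}
and
\begin{align*}
\Delta H_1&=b^2r^2F_0-br\big(3G_1(0)+G_1'(0)r+G_3\big),&\Delta H_4&=-brG_1(0),\\
\Delta H_2&=ber^2F_0-brG_3,&\Delta H_5&=-brG_2(0),\\
\Delta H_3&=b^2r^2F_0-br\big(2G_2(0)+G_2'(0)r\big),&\Delta H_6&=-brG_3(0).
\end{align*}
\end{lemma}

\begin{proof}
Put $f(y)=-b\eta\cdot\nabla U(y)$. By Lemma \ref{rules}, $S^+$ is the product of
\[
e^{U(x)-U(x-b\eta)+f(x-e\eta)}=1+\tfrac12D\,U_{ij}\eta_i\eta_j+\tfrac16(b^3-3be^2)U_{ijk}\eta_i\eta_j\eta_k+\cdots
\]
and $e^{-f}S(x-b\eta,\xi+\nabla_y,\eta)e^f$, evaluated at $y=x-e\eta$. The four-edge graphs that involve the first factor have four legs, so they do not enter the $H_i$.

In the second factor, the two-edge part of $S$ becomes
\[
U_{ij}(x-b\eta)\Big[F_0\big((\xi_i+f_i)(\xi_j+f_j)+f_{ij}\big)+F_1(\xi_i+f_i)\eta_j+F_2\eta_i\eta_j\Big].
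\]
Its three-edge terms complete the $\Delta G_i$. Its four-edge terms with at most two legs come from $F_0U_{ij}(x-b\eta)f_{ij}(x-e\eta)$, which contributes to $H_1$ and $H_2$, and from $F_0U_{ij}f_if_j$, which contributes to $H_3$.

Up to four edges, the three-edge part $S_3$ changes by
\[
-b\eta\cdot\nabla_xS_3+f_i\partial_{\xi_i}S_3+\tfrac12f_{ij}\partial_{\xi_i}\partial_{\xi_j}S_3+\tfrac16f_{ijk}\partial_{\xi_i}\partial_{\xi_j}\partial_{\xi_k}S_3 .
\]
For $G_1$, the third and fourth terms contribute to $H_1$ and $H_4$. For $G_2$, the second and third contribute to $H_3$ and $H_5$. For $G_3$, the first contributes to $H_1$ and $H_2$, and the second to $H_6$. All other terms have at least three legs. Reading off the coefficients gives the formulas.
\end{proof}

\section{The Order Barrier}

Suppose that Theorem \ref{barrier} fails for some forward splitting and postprocessor. By Lemma \ref{cond}(a), the method is periodic to four edges. We follow the initial series around one cycle.

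\subsection{Accuracy at the kicks}
The graphs containing a second or higher derivative of $U$ span a subspace that all three rules preserve. Modulo this subspace, kicks act trivially and a drift multiplies a series independent of $\eta$ by $e^{-s\xi\cdot\nabla U}$. Consequently the initial series, and the series at each later point of the cycle, is congruent to $e^{-\sigma\xi\cdot\nabla U}$ for some number $\sigma$. Only drifts change $\sigma$, by
\begin{equation}\label{sigma}
\Delta\sigma=Ea-a^2/2 .
\end{equation}

\begin{lemma}\label{stages}
The cycle contains a kick. At every kick $\sigma=0$ and the series is reduced. Moreover, if $F^{(j)}$ is the value of $F(0)$ at the $j$th kick, then $\sum_jw_jF^{(j)}=0$.
\end{lemma}

\begin{proof}
Periodicity of $\sigma$ gives $\sum w_j=\frac12\sum\ell^2>0$, so there is a kick. Let $S_j$ be the series just before the $j$th kick. By Lemma \ref{rules}, the part of the series with exactly one leg and at least two edges changes over a cycle by
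\[
-\sum_jw_j\big[S_j(x,\nabla_y,0)-1\big]\,\xi\cdot\nabla U(y)\Big|_{y=x}.
\]
This operation turns the root of a graph into an ordinary vertex and joins it to a new root. It adds one edge and is injective on graphs. Periodicity therefore implies
\begin{equation}\label{mean}
\sum_jw_j\big[S_j(x,\xi,0)-1\big]=0\qquad\text{up to three edges.}
\end{equation}
The coefficient of $(\xi\cdot\nabla U)^2$ gives $\sum w_j\sigma_j^2=0$. As the weights are positive, every $\sigma_j$ vanishes. The coefficient of $U_{ij}\xi_i\xi_j$ gives the last assertion.

Now consider $\tilde S=T_{-\sigma}S$. It equals $S$ at the kicks, changes between kicks only by the substitutions in $\eta$, and has no one-edge term. Let $n=2$ or $3$, and suppose that $\tilde S$ contains no graph outside our table with fewer than $n$ edges. By the calculation in Lemma \ref{kick}, kicks do not change the $n$-edge graphs outside the table. These graphs are initially free of $\eta$, so their coefficients are constant around the cycle. By Eq.~\ref{mean} they vanish.
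\end{proof}

From here on the ten polynomials refer to $\tilde S$. A drift shifts their argument, so an increment $Q(r)$ made at the $j$th kick contributes $Q(r_j)$ at the next refreshment.

Consider a flight with $s\ge1$ kicks. Measure drift time $t$ from its first kick. Let the kicks occur at $0=t_1<\dots<t_s$ and let the flight end at $\tau=t_{s+1}>t_s$. Write $-e_0$ for the value of $E$ before the first kick, and $e_k$ for its value after the $k$th, so that $b_k=e_{k-1}+e_k$. Put $a_k=2e_k$. Then
\begin{equation}\label{geom}
a_0\ge0,\qquad a_k=t_{k+1}-t_k\quad(1\le k<s),\qquad a_s\ge\tau-t_s .
\end{equation}
Indeed, $e_0$ is the drift preceding the first kick. The equalities follow from Eq.~\ref{sigma}, because $\sigma$ vanishes at consecutive kicks. Finally, $\sigma$ cannot increase between a refreshment and the next kick, so it is nonnegative at the end of the flight. This is the last inequality.

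\subsection{A monotone combination}
Define the polynomials
\begin{equation}\label{J}
\begin{aligned}
J&=3F^2-2H_1-6H_2+5H_3+6H_4-10H_5+8H_6,\\
M&=2G_1-5G_2+8G_3,
\end{aligned}
\end{equation}
and let $\chi=F'(0)$, $\psi=F''(0)$. By Lemma \ref{kick}, a kick produces the increments
\begin{align}
\Delta M&=3b\chi r^2+\tfrac13(b^3-3be^2-3b\psi)r^3,\label{dM}\\
\Delta J&=bM'(0)r^2+3D\chi r^3+\tfrac34\big((\psi+D)^2-\psi^2\big)r^4.\label{dJ}
\end{align}
The values $F(0)$ and $G_i(0)$, which carry the errors of earlier flights, have cancelled. We can therefore compute the change in $J(0)$ over a flight from that flight alone.

At the $k$th kick $D=e_k^2-e_{k-1}^2$. Hence $\chi$ is a continuous function of $t$, with
\[
\chi(0)=0,\qquad {\rm d}\chi/{\rm d}t=\psi=e_k^2-e_0^2\quad\text{on }(t_k,t_{k+1}).
\]
Now let $r=\tau-t$ and $r_k=\tau-t_k$. The last two terms of Eq.~\ref{dJ}, evaluated at $r_k$, are the jump at $t_k$ of
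\[
3r^3\chi\psi+\tfrac34r^4\psi^2+\tfrac92r^2\chi^2 .
\]
This expression vanishes before the first kick and at $t=\tau$. Between kicks its derivative is $-9r\chi^2$. Its jumps thus add up to $9\int_0^\tau r\chi^2\dd t$.

For the first term of Eq.~\ref{dJ}, fix $k$ and put $y_j=t_k-t_j$. By Eq.~\ref{dM}, just before the $k$th kick,
\[
M'(0)=\sum_{1\le j<k}\Big[6b_j\chi(t_j)y_j+\big(3e_0^2b_j-2e_j^3-2e_{j-1}^3\big)y_j^2\Big].
\]
We substitute $\chi(t_j)=\sum_{1\le i<j}2e_i(e_i^2-e_0^2)$, and use $\sum_{i<j<k}b_jy_j=\frac12y_iy_{i+1}$ and $y_i-y_{i+1}=2e_i$. This gives
\begin{align*}
M'(0)&=e_0^3t_k^2+\sum_{1\le i<k}\Big[6e_i(e_i^2-e_0^2)y_iy_{i+1}+(3e_0^2e_i-2e_i^3)(y_i^2+y_{i+1}^2)\Big]\\
&=e_0^3t_k^2+\sum_{1\le i<k}2e_i^3\big(y_iy_{i+1}-4e_i^2+6e_0^2\big).
\end{align*}
Let $A(t)$ be the continuous function with $A(0)=0$ and slope $a_k^2$ on $(t_k,t_{k+1})$, so that $4\chi=A-a_0^2t$. We have shown that the flight increases $J(0)$ by ${\cal I}/4$, where
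\begin{equation}\label{I}
\begin{aligned}
{\cal I}={}&\frac94\int_0^\tau r\,(A-a_0^2t)^2\dd t\\
&+\sum_{k=1}^sb_kr_k^2\Big[\tfrac12a_0^3t_k^2+\sum_{1\le i<k}a_i^3\big((t_k-t_i)(t_k-t_{i+1})-a_i^2+\tfrac32a_0^2\big)\Big].
\end{aligned}
\end{equation}
The second line can be negative. The following inequality is proved in the Appendix.

\begin{lemma}\label{ineq}
Assume Eq.~\ref{geom} and $b_k=(a_{k-1}+a_k)/2$. Then ${\cal I}\ge0$, with equality only if $s=1$ and $a_1=a_0$.
\end{lemma}

\subsection{Proof of Theorem \ref{barrier}}
Flights without kicks leave $J(0)$ unchanged. Since $J(0)$ is periodic, Lemma \ref{ineq} shows that every other flight has exactly one kick, with $b=2e>0$. Then $D=0$ at every kick and $F$ is constant around the cycle. By Lemma \ref{stages}, $F=0$. Lemma \ref{kick} now shows that the $j$th kick increases $G_1(0)$, at the next refreshment, by $w_j^3/24>0$. This contradicts the periodicity of $G_1$. \qed

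\section{Sixth Order Methods and Their Limits}

\subsection{Flights with one kick}
Suppose that each flight has at most one kick and that $\sigma=0$ at the kicks. For a flight $\A(c)\B(b)\A(\alpha)$, put
\[
w=b\alpha,\qquad m=c\alpha,\qquad u=w-m,\qquad z=u^2-m^2 .
\]
Thus $u=(w+z/w)/2$ and $m=(w-z/w)/2$. By Lemma \ref{kick}, if $\tilde S$ is reduced then it remains so, and its coefficients change over the flight by
\begin{gather*}
\Delta F=z/2,\qquad \Delta G_1=\tfrac1{24}g(w,z)-wF,\qquad \Delta G_2=-2wF,\qquad \Delta G_3=-wF,\\
g(w,z)=w^3-6wz-3z^2/w .
\end{gather*}
With $F^{(j+1)}=F^{(j)}+z_j/2$, such a series is periodic to three edges provided that
\begin{equation}\label{three}
\sum_jz_j=0,\qquad\sum_jw_jF^{(j)}=0,\qquad\sum_jg(w_j,z_j)=0 .
\end{equation}

We realize the parameters in pairs $(w,w^2)$, $(w',z')$, where $w,u',m'>0$ and
\begin{equation}\label{feas}
m'^2<4wu' .
\end{equation}
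Set $\alpha'=\sqrt{2u'}$ and $c=m'/\alpha'$, so that $c^2<2w$, and take the forward word
\begin{equation}\label{word}
\B(w/\alpha)\A(\alpha)\OO\ \ \A(d_1)\OO\cdots\A(d_n)\OO\ \ \A(c)\B(w'/\alpha')\A(\alpha')\OO,
\end{equation}
with $\alpha^2+\sum d_i^2=2w-c^2$. By Eq.~\ref{sigma}, if $\sigma=0$ at the start then $\sigma=0$ at both kicks and at the end.

The drifts $d_i$ serve only to balance the coefficient sums. The kicks exceed the drifts by $w/\alpha-\alpha-\alpha'/2-\sum d_i$. For small $\alpha$ and $n=1$ this is positive. Keeping $\sum d_i^2$ fixed and increasing $n$, we can raise $\sum d_i$ to any larger value, and so make the excess zero. A common rescaling then makes the drift and kick coefficients each sum to one, and we give the O substeps any positive coefficients with sum one.

At $\gamma=\infty$, the positions at successive kicks satisfy
\begin{equation}\label{limit}
x_{j+1}=x_j-w_jh\nabla U(x_j)+\sqrt h\,Z_j,
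\end{equation}
where $h$ is a fixed multiple of $\delta t^2$. The $Z_j$ are centred Gaussian vectors with ${\rm Cov}(Z_j)=2u_jI$ and ${\rm Cov}(Z_{j-1},Z_j)=m_jI$, and are uncorrelated at longer lags.

\subsection{Proof of Theorem \ref{attained}}
\emph{Four kicks.} Concatenate two words of the form of Eq.~\ref{word}, with the parameters
\[
\begin{array}{c|cccc}
j&1&2&3&4\\ \hline
w_j&2&7/3&1&\omega\\
z_j&4&-40/13&1&-25/13\\
2F^{(j)}&-25/13&27/13&-1&0
\end{array}
\]
The first two conditions in Eq.~\ref{three} hold for every $\omega$. The third reads
\[
\omega^3+\frac{150}{13}\,\omega-\frac{1875}{169\,\omega}=72-g(7/3,-40/13)=28.39\ldots
\]
The left side is below $28.21$ at $\omega=2.10$ and above $28.48$ at $\omega=2.11$, so there is a root between these values. Eq.~\ref{feas} holds for both pairs, because $u_2>0.5$, $m_2<1.83$, $u_4>0.59$ and $m_4<1.52$.

Rotate the word cyclically so that it ends with the fourth kick. At that kick $\sigma=F=0$, and the starting values of the $G_i$ can be chosen so that they vanish there too. Our periodic series therefore agrees with the initial series up to three edges. Lemma \ref{cond}(b) gives ${\rm Err}(\phi)=O(\delta t^6)$.

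\emph{Two kicks.} Take the single pair $(1,1)$, $(\lambda,-1)$, with $2F^{(1)}=-\theta^2=-\lambda/(1+\lambda)$. Eq.~\ref{three} reduces to $\lambda^4+6\lambda^2-8\lambda-3=0$, which has a root in $(1.32,1.33)$. There $u_2>0.28$ and $m_2<1.05$, so Eq.~\ref{feas} holds.

Use the postprocessor $\B(\alpha/2)\A(\alpha)$ with $\alpha=\sqrt{2\theta}$, rescaled along with the splitting. It preserves $\sigma=0$ and adds $\theta^2/2$ to $F$, bringing it to zero. Choosing the starting values of the $G_i$ as before, we can again apply Lemma \ref{cond}(b). The force used by the postprocessor is the one needed for the first kick of the next step. \qed

For the second method, Eq.~\ref{limit} and the postprocessor are Eqs.~\ref{two} and \ref{post}. This proves the third order accuracy stated in the Introduction.

\section{Conclusions}

The superconvergence of BAOAB can be improved by exactly two orders within the class of forward splittings. For systems with at least four degrees of freedom, no number of additional forward substeps gives more, even with a postprocessor.

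The sign restriction cannot simply be dropped. A Hamiltonian splitting of even order $k$, followed by O, has a flight operator within $O(\delta t^{k+2})$ of the exact one, which preserves $\rho$. The Poisson argument of Lemma \ref{cond}(b) then gives an error $O(\delta t^k)$.

Theorem \ref{barrier} does not cover the regime in which $\gamma\,\delta t$ stays bounded, nor estimators that average over several internal stages. Theorem \ref{attained} concerns order of accuracy only. We have not tested the new schemes numerically, and make no claim about their error constants or largest stable stepsizes.

\section*{Appendix: Proof of Lemma \ref{ineq}}

For $1\le i<s$ let $\vartheta_i=\max(0,1-\frac32a_0^2/a_i^2)$. For $k>i$,
\begin{equation}\label{A1}
(t_k-t_i)(t_k-t_{i+1})-a_i^2+\tfrac32a_0^2\ \ge\ \vartheta_i\big((t_k-t_i)(t_k-t_{i+1})-a_i^2\big).
\end{equation}
We shall prove that ${\cal I}\ge\sum_{1\le i<s}\vartheta_i{\cal I}_i$, where
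\begin{align*}
{\cal I}_i={}&\frac{a_i^8}{18}+\frac{a_i^7r_{i+1}}6+\frac43a_i^3\int_{t_{i+1}}^\tau r\,\big(a_i^3+2A(t)-2A(t_{i+1})\big)\dd t\\
&+a_i^3\sum_{k>i}b_kr_k^2\big((t_k-t_i)(t_k-t_{i+1})-a_i^2\big),
\end{align*}
and that each ${\cal I}_i$ is positive. This gives ${\cal I}\ge0$, strictly if some $\vartheta_i>0$. If $s\ge2$ and all $\vartheta_i$ vanish, then $a_0>0$, and the term $\frac12a_0^3t_2^2$ in Eq.~\ref{I} makes ${\cal I}$ positive. If $s=1$, then ${\cal I}=\frac3{16}(a_1^2-a_0^2)^2\tau^4$. The lemma follows.

\medskip\noindent{\bf Step 1: a bound on each interval.}
Fix $k$, write $K=A(t_k)$, and let $\bar t=t_k+v$ be the mean of $t$ over $(t_k,t_{k+1})$ with weight $r$. Then $0\le v\le a_k/2$, and $A(\bar t)=K+q$ with $q=a_k^2v\ge4v^3$. The trapezoidal rule gives
\[
Q_k:=\sum_{l\le k}b_lt_l^2=\tfrac13t_k^3+\tfrac16K+\tfrac12a_kt_k^2 .
\]
We claim that
\begin{equation}\label{A2}
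\tfrac94\big(A(\bar t)-a_0^2\bar t\,\big)^2+a_0^3Q_k\ \ge\ \tfrac43\sum_{1\le i<k}\vartheta_ia_i^3\big(a_i^3+2A(\bar t)-2A(t_{i+1})\big).
\end{equation}
Without the factors $\vartheta_i$, the sum on the right equals $K^2+2Kq$. The claim is thus clear if $a_0=0$ or if all these $\vartheta_i$ vanish. Otherwise scale so that $a_0=1$. Then $K>(3/2)^{3/2}$ and $\vartheta_i\le1-\frac32K^{-2/3}$.

Define $m>1$ by $K=m+\frac29m^2$, and put $\Psi=\frac13m^3+\frac19m^4$. For all real $X$ and all $t\ge0$,
\[
\tfrac94X^2\ge m^2X-\tfrac19m^4,\qquad \tfrac13t^3-m^2t+v(t^2-m^2)\ge-\tfrac23m^3-mv^2 .
\]
For the second inequality, note that $\frac13t^3-m^2t+\frac23m^3=\frac13(t-m)^2(t+2m)$. This settles $t\ge m$. For $t<m$, use $\frac13(t+2m)\ge\frac12(t+m)$ and complete the square in $t-m$. Taking $X=K+q-t_k-v$ and $t=t_k$, we find that the left side of Eq.~\ref{A2} is at least
\[
\Psi+m^2q+\frac K6-mv^2=\frac{\Psi}{K^2}(K^2+2Kq)+\Big(\frac{m^3q}{3K}+\frac K6-mv^2\Big).
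\]
The last bracket is nonnegative. Indeed, $K\le2m^3$, and the arithmetic-geometric mean inequality gives
\[
\frac{m^3q}{3K}+\frac K6\ge\frac{2m^3v^3}{3K}+\frac{2m^3v^3}{3K}+\frac K6\ge\Big(\frac{2m^6}K\Big)^{1/3}v^2\ge mv^2 .
\]
Also $K^2\ge\frac89m^3$, so $K^{4/3}\ge\frac89m^2$ and
\[
\Psi-\tfrac43K^2+2K^{4/3}\ge\frac{m^2}{243}\,(11m^2-63m+108)>0 .
\]
Hence $\Psi/K^2\ge\frac43(1-\frac32K^{-2/3})$, which proves Eq.~\ref{A2}.

\medskip\noindent{\bf Step 2: summation.}
Let $\omega_k=\int_{t_k}^{t_{k+1}}r\dd t$. Then $\frac12\sum b_kr_k^2t_k^2=\sum\omega_kQ_k$, and
\[
\int_{t_k}^{t_{k+1}}r(A-a_0^2t)^2\dd t=\omega_k\big(A(\bar t)-a_0^2\bar t\,\big)^2+(a_k^2-a_0^2)^2\int_{t_k}^{t_{k+1}}r(t-\bar t)^2\dd t .
\]
For $k<s$, write $r=r_{k+1}+(t_{k+1}-t)$ and minimize the two parts of the last integral separately over $\bar t$. This bounds it below by $a_k^3r_{k+1}/12+a_k^4/36$. Moreover $(a_k^2-a_0^2)^2\ge\frac89\vartheta_ka_k^4$, because $(1+2\vartheta)^2\ge8\vartheta$. After multiplication by $\frac94$, this supplies the first two terms of $\vartheta_k{\cal I}_k$.

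Next multiply Eq.~\ref{A2} by $\omega_k$ and sum over $k$. Since $A$ is affine on each interval, the result supplies the integrals in the $\vartheta_i{\cal I}_i$. The remaining terms come from Eq.~\ref{A1}. Thus ${\cal I}\ge\sum\vartheta_i{\cal I}_i$.

\medskip\noindent{\bf Step 3: positivity of ${\cal I}_i$.}
Scale so that $a_i=1$. Put $T=r_{i+1}>0$, $y=t-t_{i+1}$ and $f=r^2(y^2+y-1)$, where $r=T-y$. Integration by parts gives
\begin{equation}\label{A3}
{\cal I}_i=\frac1{18}+\frac T6+\frac23T^2+\sum_{k>i}\Big[\frac43a_k^2\int_{t_k}^{t_{k+1}}r^2\dd t+b_kf|_{t=t_k}\Big].
\end{equation}
Let $\ell=\tau-t_s$, and suppose first that $a_s=\ell$. Then $\sum_{k>i}b_kf|_{t=t_k}$ is $-T^2/2$ plus the trapezoidal approximation to
\[
\int_0^Tf\dd y=\frac{T^5}{30}+\frac{T^4}{12}-\frac{T^3}3 .
\]
We have $f''=2(y+\frac12-2r)^2-6r^2-\frac52\ge-6r^2-\frac52$. Consider an interval of length $a=a_k$, and let $\bar r\ge a/2$ be the value of $r$ at its midpoint. Its trapezoidal error is
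\[
\tfrac12\int_{t_k}^{t_{k+1}}(t-t_k)(t_{k+1}-t)f''\dd t\ \ge\ -a^3\Big(\frac{\bar r^2}2+\frac{a^2}{40}+\frac5{24}\Big),
\]
while its integral term in Eq.~\ref{A3} is $\frac43a^3(\bar r^2+a^2/12)$. Together these are at least $\frac5{24}a^3(a^2-1)\ge-a/18$. Summing over the intervals,
\[
{\cal I}_i\ge\frac1{18}+\frac T{180}\,\big(6T^4+15T^3-60T^2+30T+20\big)>\frac1{18},
\]
because the quartic equals $6(T^2-\frac32)^2+3T(5T^2-14T+10)+\frac{13}2$.

In general $a_s=\ell+2\varepsilon$ with $\varepsilon\ge0$. Put $x=4\ell/3$. Since $f|_{t=t_s}\ge-\ell^2$, the additional contribution to Eq.~\ref{A3} is at least
\[
-\varepsilon\ell^2(1-x^2)+\tfrac{16}9\varepsilon^2\ell^3 .
\]
This is nonnegative for $x\ge1$. For $x<1$, its minimum over $\varepsilon$ is $-\frac{27}{256}x(1-x^2)^2\ge-\frac{27}{512}>-\frac1{18}$. Hence ${\cal I}_i>0$ in all cases. \qed

\end{document}
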